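# Robust Nonparametric Regression on Closed Riemannian Manifolds without Curvature or Injectivity Radius Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local M-estimators of a regression function whose regressors lie on a known closed Riemannian manifold. We assume that the design density is bounded above and below, that the conditional laws are uniformly tight, and that the product of the density and the conditional mean score has Laplacian bounded by a known constant. No moments are required. We construct nonnegative weights whose M-estimator attains the minimax risk for the uniform error truncated at one, and we determine this risk by an integral test. The upper and lower bounds agree up to constants that do not depend on the manifold, its dimension or the sample size. For a nonrandom scale and nondegenerate errors, a companion estimator satisfies a Berry–Esseen inequality whose constant is also free of the geometry. In particular, the rate $(\log n/n)^{2/(d+4)}$ holds uniformly over $d$-manifolds with bounded diameter and Ricci curvature bounded below. On a sphere with two conical points, geodesic kernel weights with a nonrandom global bandwidth are polynomially slower than the new weights.

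*AMS Subject Classification:* Primary 62G08, 62G35; Secondary 62R30, 62C20.

*Key words and phrases:* Nonparametric regression, robust estimation, minimax risk, Berry–Esseen bound, obstacle problem, Riemannian manifolds.

## 1 Introduction

A kernel smoother averages the responses observed near a point, so a few wild responses can ruin it. Local M-estimators replace the average by the root of a bounded estimating equation. For Euclidean regressors they were studied by Härdle (1984) and by Boente and Fraiman (1989), among others.

For regressors on a $d$-dimensional Riemannian manifold, Pelletier (2006) used weights built from the geodesic distance and the volume density. Henry and Rodriguez (2009) combined these weights with a bounded score. They proved strong uniform consistency on compact sets (their Theorem 3.3) and asymptotic normality (their Theorem 4.1). In both theorems the manifold is fixed and the bandwidth stays below its injectivity radius. No rate is given for the uniform error or for the normal approximation.

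Rates for related estimators have since been found. Bouzebda and Taachouche (2023) give strong uniform rates for kernel regression on manifolds. Im and Jeon (2026) treat local Fréchet regression, and Chang *et al.* (2026) treat tangent vector fields. Bae and Polonik (2026) prove finite sample bounds on embedded manifolds, with constants that depend on the geometry. Castillo *et al.* (2014) and Cleanthous *et al.* (2020) use spectral methods on more general spaces, under conditions on volume growth and on the heat kernel. In all these works, geometric regularity enters the hypotheses or the constants.

Our aim is a version of the two theorems of Henry and Rodriguez that is sharp in order on every closed manifold and for every sample size. The smoothness assumption is a bound $L$ on the Laplacian of the function that defines the estimating equation. Under the assumptions of Sections 3 and 4 we prove the following.

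1. The minimax risk for the truncated uniform error has the order of $\min(\delta_n,1)$, where $\delta_n$ is given by an integral test. A local M-estimator attains it (Theorems 3.1 and 3.2).
2. A second local M-estimator attains the order of the minimax risk at each point. Its Kolmogorov distance to a normal law is at most a constant times the largest pointwise minimax risk (Theorems 4.1 and 4.2).

The constants do not depend on the manifold, on $d$, on $L$ or on $n$. To our knowledge, the sup-norm risk had not been determined in this generality, even for the conditional mean of a bounded response. On a fixed smooth manifold we recover the classical rate of Stone (1982). Section 5 gives examples where the rate differs from the classical one, or where geodesic weights fail to reach it.

Choosing weights by a worst case bias–variance criterion, and the duality with a modulus of continuity, come from Donoho and Liu (1991) and Donoho (1994). That theory concerns a single functional and allows signed weights. We show that for the Laplacian one loses only an absolute constant by requiring nonnegative weights. The proof uses an obstacle problem in the manner of Lewy and Stampacchia; Gigli and Mosconi (2015) used this method to build cutoff functions. It also uses a mass balance familiar from partial balayage (Gustafsson and Roos, 2018). Nonnegativity lets us apply the weights twice, and the second application controls the supremum without covering numbers. This step resembles the $L^2$ to $L^\infty$ step of heat semigroup theory.

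Section 2 defines the estimators. Uniform bounds are stated in Section 3, and pointwise bounds and the normal approximation in Section 4. Section 5 contains the examples and Section 6 some final comments. All proofs are collected in the Appendix.

## 2 Robust nonparametric estimates based on optimal weights

### 2.1 Preliminaries

Let $M$ be a compact connected manifold without boundary, of dimension $d$. The metric $g$ need not be smooth. We only ask that it be measurable and lie between two positive multiples of some smooth metric. Let $\nu$ be the volume measure normalized to have mass one, and let $\|\cdot\|_q$ be the norm of $L^q(\nu)$. The Laplace–Beltrami operator acts on $\phi\in H^1(M)$ in the weak sense:
$$\int\xi\,\Delta\phi\,d\nu=-\int g(\nabla\xi,\nabla\phi)\,d\nu\qquad\text{for all }\xi\in H^1(M).$$

Fix $L>0$ and put
$$\mathcal F=\{\phi\in H^1(M):\ |\phi|\le1,\ |\Delta\phi|\le L\}.$$
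By the De Giorgi–Nash–Moser theorem, an $H^1$ function with bounded Laplacian is Hölder continuous, with norm controlled by $\|\phi\|_2+\|\Delta\phi\|_\infty$ (Gilbarg and Trudinger, 2001, Theorem 8.24). Hence $\mathcal F$ is a compact convex symmetric subset of $C(M)$. We use this fact only qualitatively.

For a probability density $w\in L^2(\nu)$, a point $p\in M$ and $\epsilon>0$, define
$$\beta_p(w)=\max_{\phi\in\mathcal F}\Big|\phi(p)-\int\phi w\,d\nu\Big|,\qquad R(p,\epsilon)=\inf_w\{\beta_p(w)+\epsilon\|w\|_2\}. \tag{1}$$
Write $R^*(\epsilon)=\sup_pR(p,\epsilon)$.

**Lemma 2.1.**

a) *The infimum in (1) is attained at a unique density $w_{p,\epsilon}$. It equals $u/\|u\|_1$, where $u=(\phi-m)_+$ for some $\phi\in\mathcal F$ and $m\in\mathbb R$, and*
$$\|u\|_2=\epsilon,\qquad u(p)=R(p,\epsilon),\qquad \|u\|_\infty\le R^*(\epsilon).$$

b) *We have $\epsilon\le R(p,\epsilon)\le2+\epsilon$, and $R(p,\cdot)$ is a concave increasing bijection of $(0,\infty)$. Both $R(p,\epsilon)$ and $w_{p,\epsilon}\in C(M)$ depend continuously on $(p,\epsilon)$.*

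Define $I(p,\delta)=\epsilon^2$, where $\epsilon$ solves $R(p,\epsilon)=\delta$. By Lemma 2.1, $I$ is continuous and
$$I(p,\delta)\le\delta^2,\qquad I(p,K\delta)\ge K^2I(p,\delta)\quad\text{for }K\ge1. \tag{2}$$
We call $\delta>0$ *admissible* if
$$\min_{p\in M}\,nI(p,\delta)\ge1\qquad\text{and}\qquad n\delta^2\int_Me^{-nI(p,\delta)}\,d\nu(p)\le1. \tag{3}$$
Every large $\delta$ is admissible. We denote the smallest admissible value by $\delta_n$. It depends only on $(M,g)$, $L$ and $n$.

### 2.2 The robust regression estimators

Let $(y_i,\mathbf x_i)$, $1\le i\le n$, be independent copies of $(y,\mathbf x)\in\mathbb R\times M$. Let $\Psi$ be a score function and $\sigma_n(p)$ a preliminary scale estimate. Given a density $w$, consider the equation
$$\sum_{i=1}^nw(\mathbf x_i)\,\Psi\Big(\frac{y_i-a}{\sigma_n(p)}\Big)=0. \tag{4}$$
If all the weights vanish, we take the root $a=0$. We use two choices of $w$.

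**Estimators based on optimal weights.** The estimator $\widetilde r_n(p)$ is the root of (4) with $w=w_{p,\epsilon}$ and $\epsilon=n^{-1/2}$.

**Estimators based on iterated weights.** Given an admissible $\delta$, write $w_p=w_{p,\epsilon}$ with $\epsilon^2=I(p,\delta)$. The estimator $r_n(p)$ is the root of (4) with
$$w(x)=\overline w_p(x)=\int_Mw_p(q)\,w_q(x)\,d\nu(q).$$

On a flat torus, for small $\epsilon$, $w_{p,\epsilon}$ is the Epanechnikov kernel, proportional to $(h^2-|x-p|^2)_+$. This is verified after the proof of Lemma 2.1.

## 3 Consistency

Let $f$ be the density of $\mathbf x$ with respect to $\nu$, and put
$$\Lambda(p,a,s)=f(p)\,E\Big(\Psi\Big(\frac{y-a}s\Big)\,\Big|\,\mathbf x=p\Big).$$
Fix $A\ge2$, a compact set $M_0\subset M$ and a set of scales $\mathcal S\subset[1/A,A]$. We use the following assumptions.

*H1.* $\Psi$ is odd and of class $C^2$, $|\Psi|\le1$, $\Psi'>0$, and $\Psi'$ and $\Psi''$ are bounded.

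*H2.* $f\le A$. For $|a|\le2A$ and $s\in\mathcal S$, the function $\Lambda(\cdot,a,s)$ is continuous, belongs to $H^1(M)$, and satisfies $|\Delta\Lambda(\cdot,a,s)|\le L$.

*H3.* For $p\in M_0$ and $s\in\mathcal S$,

- i) $\Lambda(p,r(p),s)=0$ and $|r(p)|\le A$;
- ii) $f(p)\ge1/A$ and $P(|y-r(p)|\le A\mid\mathbf x=p)\ge1/2$.

*H4.* $\sigma_n(p)\in\mathcal S$ for all $p\in M_0$.

**Remark 3.1.** If the conditional law is symmetric about $r(p)$, the equation in H3 i) holds for every $s$. Without symmetry, one takes $\mathcal S$ to be a single point, and $r$ is the conditional M-functional. Assumption H4 allows any data dependent scale, such as a truncated local MAD.

Consider the model $y=r(\mathbf x)+\sigma(\mathbf x)\varepsilon$, with $\varepsilon$ independent of $\mathbf x$, and suppose that $t\Psi'(t)$ and $t^2\Psi''(t)$ are bounded. Suppose also that $f$, $|r|$, $\sigma$ and $1/\sigma$ are at most $A$, and that $f,r,\sigma$ have Laplacians and squared gradients bounded by $L_0$. The chain rule then gives H2 with $L=C(A,\Psi)L_0$, whatever the law of $\varepsilon$.

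We measure the error by
$$\ell(\widehat r,r)=\sup_{p\in M_0}\min\{1,|\widehat r(p)-r(p)|\}.$$
**Unless stated otherwise, the positive constants $c$ and $C$ depend only on $A$ and $\Psi$.**

**Theorem 3.1.** *Assume H1 to H4. Let $r_n$ be computed with an admissible $\delta\le1$, and put $\iota=\min_pnI(p,\delta)\ge1$. Then, for all $z\ge1$,*
$$P\big(\ell(r_n,r)>Cz\delta\big)\le e^{-z\iota}.$$

Let $\mathcal P$ be the set of laws of $(y,\mathbf x)$ that satisfy H2 and H3 with $M_0=M$ and $\mathcal S=\{1\}$.

**Theorem 3.2.** *Assume H1. For every $(M,g)$, every $L>0$ and every $n\ge1$,*
$$c\min(\delta_n,1)\ \le\ \inf_{\widehat r}\,\sup_{\mathcal P}\,E\,\ell(\widehat r,r)\ \le\ C\min(\delta_n,1).$$
*The upper bound is attained by $r_n$ with $\delta=\delta_n$. If $g$ is smooth and $\mathrm{Ric}\ge-Lg$, the lower bound already holds over the laws in $\mathcal P$ with uniform design and independent standard normal errors.*

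Consequently, along any sequence of manifolds and constants $L$, the maximal risk over $\mathcal P$ can be made to tend to zero if and only if $\delta_n\to0$.

The next result relates these quantities to the geometry. For an open set $D$, let $T(D)\in(0,\infty]$ be the supremum over starting points of the mean exit time from $D$ of the diffusion generated by $\Delta$. Let $V(p,h)$ be the $\nu$-measure of the geodesic ball with center $p$ and radius $h$.

**Theorem 3.3.**

a) *If $g$ is smooth and $\epsilon\le1$, then $\Theta/6\le R^*(\epsilon)\le3\Theta$, where*
$$\Theta=\sup_{D\ne\emptyset\text{ open}}\min\{1,\ L\,T(D),\ \epsilon\,\nu(D)^{-1/2}\}.$$

b) *Let $g$ be smooth with $\mathrm{Ric}\ge-Lg$. Replacing $I(p,\delta)$ in (3) by $J(p,\delta)=\delta^2V(p,\sqrt{\delta/L})$ changes $\min(\delta_n,1)$ by at most a factor that depends only on $d$.*

c) *For $\epsilon\le1$ we have $R^*(\epsilon)\le C'\epsilon^{4/(d+4)}$, where $C'$ depends on $(M,g)$ and $L$. If $g$ is smooth, $\mathrm{Ric}\ge-Lg$ and $\mathrm{diam}\,M\le D_0$, then $C'$ depends only on $d$, $L$ and $D_0$.*

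**Corollary 3.1.** *Assume H1 to H4 and take $\delta=R^*(\sqrt{\log n/n})$. This value is admissible for large $n$, and almost surely*
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/(d+4)}\sup_{p\in M_0}|r_n(p)-r(p)|\le CC'.$$

**Remark 3.2.** Compact subsets $M_0$ of a smooth noncompact manifold are also covered. Suppose that $f$ is bounded and the functions $\Lambda(\cdot,a,s)$ are bounded in $C^2$ near $M_0$. Take a smooth cutoff $0\le\chi\le1$, supported in that neighborhood and equal to one on $M_0$. Embed a neighborhood of its support isometrically in a closed manifold, and multiply the weights by $\chi(\mathbf x_i)$. The proofs of Theorem 3.1 and Corollary 3.1 apply with $\chi\Lambda$ in place of $\Lambda$, and with $L$ depending on $\chi$.

**Remark 3.3.** For smooth $g$, the estimator of Corollary 3.1 remains strongly uniformly consistent if the smoothness in H2 is weakened to equicontinuity of the functions $\Lambda(\cdot,a,s)$. Indeed, for each $\eta>0$ these functions lie within $\eta$ of $K\mathcal F$ for some $K$. The bias term in the proof of Theorem 3.1 is then at most $2\eta+2K\delta$.

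## 4 Asymptotic normality

We now fix $p\in M_0$ and study $\widetilde r_n(p)$. Two more assumptions are needed for the normal approximation.

*A1.* $\sigma_n(p)=s\in\mathcal S$ is nonrandom.

*A2.* For some $B>0$, $f(q)E\big(\Psi^2((y-a)/s)\mid\mathbf x=q\big)\ge1/B$ for all $q\in M$ and $|a|\le2A$.

**Theorem 4.1.** *Under H1 to H4,*
$$E\min\{1,|\widetilde r_n(p)-r(p)|\}\le C\,R(p,n^{-1/2}).$$
*For every estimator, the supremum of this risk over $\mathcal P$ is at least $c\,R(p,n^{-1/2})$.*

Let $G(a)$ and $v^2(a)$ be the mean and variance of $w_{p,n^{-1/2}}(\mathbf x)\Psi((y-a)/s)$. Let $a_n$ be the zero of $G$, and put
$$\tau_n=\frac{v(a_n)}{\sqrt n\,|G'(a_n)|}.$$

**Theorem 4.2.** *Assume H1 to H3, A1 and A2. There are $c,C>0$, depending only on $A$, $B$ and $\Psi$, with the following property. If $R^*(n^{-1/2})\le c$, then*
$$|a_n-r(p)|+\tau_n\le C\,R(p,n^{-1/2})$$
*and*
$$\sup_{z\in\mathbb R}\Big|P\Big(\frac{\widetilde r_n(p)-a_n}{\tau_n}\le z\Big)-\Phi(z)\Big|\le C\,R^*(n^{-1/2}),$$
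*where $\Phi$ is the standard normal distribution function.*

Under these assumptions, $\widetilde r_n(p)$ is therefore asymptotically normal along every sequence of manifolds whose largest pointwise minimax risk tends to zero. In the two settings of Theorem 3.3 c), the Kolmogorov distance is $O(n^{-2/(d+4)})$.

## 5 Examples

### 5.1 Thin ellipsoids

The test (3) can give a rate with a nonclassical exponent and no logarithm.

**Proposition 5.1.** *Let $L=1$, and let $M$ be the ellipsoid in $\mathbb R^3$ with semi-axes $1,1/n,1/n$. Then $\delta_n\asymp n^{-4/11}$.*

Here the injectivity radius is at most $\pi/n$. A geodesic kernel with a smaller bandwidth uses, on average, a bounded number of observations.

### 5.2 Comparison with geodesic weights

Fix $1<\alpha<2$. In polar coordinates $0\le\rho\le\pi$, $|\omega|\le\pi$ on $S^2$, let
$$g=d\rho^2+\alpha^{-2}\sin^2\!\rho\,d\omega^2,\qquad r=\sin^\alpha\!\rho\,\cos\omega.$$
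This surface has curvature one away from two conical points. The function $r$ is Lipschitz and $\Delta r=-\alpha(\alpha+1)r$.

Let $\mathbf x$ be uniform and $y=r(\mathbf x)+\varepsilon$, with independent standard normal errors, and take $\sigma_n=1$. Then H2 to H4 hold for some $L$, and Corollary 3.1 gives the uniform rate $(\log n/n)^{1/3}$.

The weights of Pelletier (2006) still make sense on this surface. They are $K(d_g/h)\,d_g/\sin d_g$, where $d_g=d_g(p,\mathbf x_i)$ is the geodesic distance. Let $r_n^K$ be the corresponding M-estimator.

**Proposition 5.2.** *Assume H1. Let $K\ge0$ be a nonzero Lipschitz function on $[0,\infty)$ supported in $[0,1]$. There is $c>0$, depending on $K$ and $\alpha$, such that for every nonrandom sequence $h\to0$ with $nh^2\to\infty$,*
$$\liminf_{n\to\infty}P\Big(\sup_p|r_n^K(p)-r(p)|\ge c\,n^{-\alpha/(2\alpha+2)}\Big)>0.$$

The exponent $\alpha/(2\alpha+2)$ is smaller than $1/3$, and it tends to $1/4$ as $\alpha\downarrow1$.

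## 6 Concluding Remarks

Under H1 to H4, the geometry of a closed manifold affects the order of the pointwise and uniform minimax risks only through the function $R$. Nonnegative weights attain both orders, so the estimating equation remains monotone.

The results have some limits. The metric and $L$ must be known, and the weights require solving a convex problem at each point. Assumption H2 asks more of a varying scale function than the Hölder condition of Henry and Rodriguez (2009). Theorem 4.2 does not cover an estimated scale, and we have not treated nearest neighbor weights. Without a Ricci bound, our lower bounds use conditional laws that are not symmetric.

## Appendix

**Proof of Lemma 2.1.** a) Put
$$Q(w,\phi)=\phi(p)-\int\phi w\,d\nu+\epsilon\|w\|_2.$$
For $\phi\in\mathcal F$, let $m=m(\phi)\in[-1-\epsilon,1]$ be the unique solution of $\|(\phi-m)_+\|_2=\epsilon$. By the Cauchy–Schwarz inequality,
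$$Q(w,\phi)=\phi(p)-m-\int(\phi-m)w\,d\nu+\epsilon\|w\|_2\ \ge\ \phi(p)-m,$$
with equality if and only if $w$ is proportional to $(\phi-m)_+$.

The function $Q$ is convex and continuous in $w$. It is affine and continuous in $\phi$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) and the symmetry of $\mathcal F$ give
$$R(p,\epsilon)=\max_{\phi\in\mathcal F}\{\phi(p)-m(\phi)\}. \tag{5}$$
The infimum in (1) is attained, by coercivity and weak lower semicontinuity. Any minimizer forms a saddle point with a fixed maximizer $\phi$ of (5). It is therefore proportional to $u=(\phi-m(\phi))_+$, and so it is unique. Since $\|w\|_2\ge1$, we have $R\ge\epsilon>0$, and hence $u(p)=R(p,\epsilon)$. Applying (5) at the other points of $M$ gives $u\le R^*(\epsilon)$.

b) The choice $w=1$ gives $R\le2+\epsilon$. The function $R(p,\cdot)$ is an infimum of affine functions with slopes at least one, so it is concave and strictly increasing. Uniform densities on small neighborhoods of $p$, together with the equicontinuity of $\mathcal F$, show that $R(p,0+)=0$. Equicontinuity also makes $R$ continuous in $p$, uniformly in $\epsilon$.

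Finally, let $(p_k,\epsilon_k)\to(p,\epsilon)$. The associated pairs $(\phi_k,m_k)$ are relatively compact, and therefore so are the densities $w_{p_k,\epsilon_k}$ in $C(M)$. Every limit point minimizes (1), so it equals $w_{p,\epsilon}$. □

To identify the weights on a flat torus, take $h$ small and let $\phi$ be radial about $p$, with $\phi(p)=0$. Let $\Delta\phi=-L$ up to radius $h$, let $\Delta\phi=L$ from there to radius $2^{1/d}h$, and let $\phi$ be constant beyond. For $m=-Lh^2/(2d)$, the function $u=(\phi-m)_+$ is a multiple of $(h^2-|x-p|^2)_+$. For any $\phi'\in\mathcal F$, the difference $\phi'-\phi$ is subharmonic on the ball of radius $h$. The mean value inequality shows that $(u/\|u\|_1,\phi)$ is a saddle point of $Q$ for $\epsilon=\|u\|_2$.

The next lemma turns the function $u$, whose Laplacian is in general only a measure, into a function with bounded Laplacian.

**Lemma A.1.** *For $p\in M$ and $0<\epsilon\le1$ there is $b\in\mathcal F$ with $b\ge0$, $\|b\|_2\le\epsilon$ and $b(p)\ge R(p,\epsilon)/3$.*

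**Proof.** Let $u=(\phi-m)_+$ be as in Lemma 2.1, so that $u\le3$. The convex functional
$$\psi\mapsto\frac12\int|\nabla\psi|^2d\nu+L\int|\psi-u|\,d\nu$$
is continuous and coercive on $H^1(M)$. Let $\psi$ be a minimizer. Its Euler–Lagrange equation is
$$\Delta\psi=L\zeta,\qquad|\zeta|\le1,\qquad\zeta=\operatorname{sgn}(\psi-u)\ \text{ on }\{\psi\ne u\}.$$
In particular, $\psi$ is continuous.

We first show that $\psi\ge u$. Let $\phi_0$ be either $0$ or $\phi-m$, and put $\xi=(\phi_0-\psi)_+$. On $\{\xi>0\}$ we have $\psi<u$, so $\Delta\psi=-L\le\Delta\phi_0$ there. Hence
$$\int|\nabla\xi|^2d\nu=\int\xi\,(\Delta\psi-\Delta\phi_0)\,d\nu\le0,$$
and $\xi$ is constant. A positive constant would give $\Delta\psi=-L$ on all of $M$, which contradicts $\int\Delta\psi\,d\nu=0$. Thus $\xi=0$ in both cases.

Next, put $\xi=(\psi-3)_+$. Then $L\int\xi\,d\nu=\int\xi\,\Delta\psi\,d\nu\le0$, so $\psi\le3$.

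Finally, we test the equation with $\psi^2$:
$$L\int_{\{\psi>u\}}\psi^2d\nu-L\int_{\{\psi=u\}}\psi^2d\nu\le\int\psi^2\Delta\psi\,d\nu=-2\int\psi|\nabla\psi|^2d\nu\le0.$$
It follows that $\|\psi\|_2^2\le2\int_{\{\psi=u\}}u^2d\nu\le2\epsilon^2$. Take $b=\psi/3$. □

For a bounded function $w\ge0$, put
$$Z(w)=\sup_{-\infty<t\le\infty}\Big|\frac1n\sum_{i=1}^nw(\mathbf x_i)1\{y_i\le t\}-E\,w(\mathbf x)1\{y\le t\}\Big|.$$

**Lemma A.2.** *Let $f\le A$, $\epsilon\le1$, $\delta=R(p,\epsilon)$ and $\lambda=n\epsilon^2/(6\delta)$. Then*
$$E\exp\{\lambda Z(w_{p,\epsilon})\}\le4\exp(An\epsilon^2/9).$$

**Proof.** Write $w=w_{p,\epsilon}$. By (1) and Lemma 2.1, $\|w\|_2\le\delta/\epsilon$ and $\|w\|_\infty\le3\|w\|_2/\epsilon\le3\delta/\epsilon^2$.

Symmetrize with independent random signs $e_i$. Given the data, the symmetrized supremum is at most the largest absolute partial sum of the terms $e_iw(\mathbf x_i)/n$, ordered by $y_i$. The symmetrization inequality and Lévy's inequality give
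$$Ee^{\lambda Z(w)}\le2E\exp\Big|\frac{2\lambda}n\sum_ie_iw(\mathbf x_i)\Big|\le4\Big(E\cosh\frac{2\lambda w(\mathbf x)}n\Big)^n.$$
The argument of $\cosh$ lies in $[0,1]$, and its second moment is at most $A\epsilon^2/9$. Now use $\cosh t\le1+t^2$ on $[0,1]$. □

**Proof of Theorem 3.1.** We begin with a deterministic bound. By H1 and H3, for $p\in M_0$, $s\in\mathcal S$ and $|a-r(p)|\le2$,
$$-\partial_a\Lambda(p,a,s)\ge c_0:=\frac1{2A^2}\min_{|t|\le A(A+2)}\Psi'(t)>0. \tag{6}$$
We have $\Lambda(\cdot,a,s)/A\in\mathcal F$ and
$$\Psi\Big(\frac{y-a}s\Big)=\Psi(\infty)-\int1\{y\le a+st\}\Psi'(t)\,dt.$$
Therefore, for every bounded density $w$, and simultaneously for $|a|\le2A$ and $s\in\mathcal S$,
$$\Big|\frac1n\sum_iw(\mathbf x_i)\Psi\Big(\frac{y_i-a}s\Big)-\Lambda(p,a,s)\Big|\le A\beta_p(w)+3Z(w).$$
The sum is nonincreasing in $a$. If the right side is less than $c_0\eta$ for some $\eta\le1$, then by (6) the sum is positive at $r(p)-\eta$ and negative at $r(p)+\eta$. So the root $\widehat a$ of (4) satisfies
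$$\min\{1,|\widehat a-r(p)|\}\le\{A\beta_p(w)+3Z(w)\}/c_0. \tag{7}$$

We apply (7) to $\overline w_p$. Since $w_p$ is a probability density,
$$\beta_p(\overline w_p)\le\beta_p(w_p)+\int w_p(q)\beta_q(w_q)\,d\nu(q)\le2\delta.$$
Let $K=6(z+1)+A$ and $Y(q)=(Z(w_q)-K\delta)_+$. The first condition in (3) gives $\|w_p\|_2\le\delta/\sqrt{I(p,\delta)}\le\sqrt n\,\delta$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$Z(\overline w_p)\le\int w_p(q)Z(w_q)\,d\nu(q)\le K\delta+\sqrt n\,\delta\,\|Y\|_2. \tag{8}$$
The right side of (8) does not depend on $p$.

By (2), $I(q,\delta)\le1$, so Lemma A.2 applies at each $q$ with $\lambda=nI(q,\delta)/(6\delta)\ge1/(6\delta)$. Using $t_+^2\le e^t$, we get
$$EY(q)^2\le\lambda^{-2}e^{-\lambda K\delta}Ee^{\lambda Z(w_q)}\le144\,\delta^2e^{-(z+1)nI(q,\delta)}.$$
The second condition in (3) now gives $E\,n\delta^2\|Y\|_2^2\le144\,\delta^2e^{-z\iota}$. By Markov's inequality and (8),
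$$\sup_pZ(\overline w_p)\le(K+12)\delta$$
with probability at least $1-e^{-z\iota}$. Together with (7), this proves the theorem. □

**Proof of Theorem 3.2.** The upper bound is trivial if $\delta_n>1$. Otherwise it follows by integrating the tail bound of Theorem 3.1.

For the lower bound, let $\delta=\min(\delta_n,1)/2$, which is not admissible. For each $p$, let $b_p$ be the function of Lemma A.1 with $\epsilon^2=I(p,\delta)$. Thus $b_p(p)\ge\delta/3$.

*Step 1: a separated family.* We find $j\ge0$, $N\ge1$ and functions $b_0=0,b_1,\dots,b_N\in\mathcal F$ such that
$$n\|b_k\|_2^2\le j+1,\qquad\|b_k-b_l\|_\infty\ge\delta/6\ \ (k\ne l),\qquad\log(N+1)\ge c_1(j+1), \tag{9}$$
where $c_1>0$ is an absolute constant.

If $nI(p,\delta)<1$ for some $p$, take $j=0$, $N=1$ and $b_1=b_p$.

Otherwise the second condition in (3) fails. With $E_j=\{p:j\le nI(p,\delta)<j+1\}$, we then have $\sum_{j\ge1}n\delta^2\nu(E_j)e^{-j}>1$. Since $\sum_{j\ge1}2^{-j}=1$, there is $j\ge1$ with
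$$n\delta^2\nu(E_j)>(e/2)^j.$$
For $p\in E_j$, Chebyshev's inequality gives $\nu\{b_p\ge\delta/6\}\le36(j+1)/(n\delta^2)$. Choose points $p_l\in E_j$ successively, each outside $\bigcup_{k<l}\{b_{p_k}\ge\delta/6\}$. This is possible for
$$N=\Big\lceil\frac{(e/2)^j}{36(j+1)}\Big\rceil$$
steps. Put $b_l=b_{p_l}$. Then $b_l(p_l)-b_k(p_l)\ge\delta/6$ for $0\le k<l$, and (9) follows.

*Step 2: the models.* Let $0<\gamma\le1/6$. Under $P_k$, let $\mathbf x$ be uniform and let $y\in\{-1,1\}$ satisfy $E(y\mid\mathbf x)=\gamma b_k(\mathbf x)$. Then $\Lambda(\cdot,a,1)$ is an affine function of $b_k$ with slope at most $\gamma$, so $P_k\in\mathcal P$. The regression function $r_k$ takes values in $(-1,1)$ and satisfies
$$\gamma b_k=\frac{\Psi(1+r_k)-\Psi(1-r_k)}{\Psi(1+r_k)+\Psi(1-r_k)}.$$
The right side is a Lipschitz function of $r_k\in[-1,1]$. Hence $|r_k-r_l|\ge c\gamma|b_k-b_l|$ at every point. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we also have
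$$\mathrm{KL}(P_k^n,P_0^n)\le n\gamma^2\|b_k\|_2^2\le\gamma^2(j+1).$$

We use Birgé's inequality (Massart, 2007, Corollary 2.18). For $N\ge1$ and disjoint events $\Omega_0,\dots,\Omega_N$, it states that
$$\min_kP_k^n(\Omega_k)\le\max\Big\{\frac{2e}{2e+1},\ \frac{N^{-1}\sum_{k\ge1}\mathrm{KL}(P_k^n,P_0^n)}{\log(N+1)}\Big\}.$$
Choose $\gamma^2\le c_1/2$. For a small constant $c'$, the events $\Omega_k=\{\ell(\widehat r,r_k)<c'\delta\}$ are disjoint. So for some $k$ the event $\Omega_k$ fails with $P_k^n$-probability at least $1/(2e+1)$. This proves the lower bound.

*Step 3: normal errors.* Suppose that $\mathrm{Ric}\ge-Lg$. The reverse local Poincaré inequality (Bakry *et al.*, 2014, Theorem 4.7.2) gives, for bounded $\phi$,
$$|\nabla e^{t\Delta}\phi|^2\le\frac{L}{1-e^{-2Lt}}\|\phi\|_\infty^2\le\Big(L+\frac1{2t}\Big)\|\phi\|_\infty^2.$$
For $b\in\mathcal F$ we have $b=\int_0^\infty e^{-t}e^{t\Delta/L}(b-\Delta b/L)\,dt$, and therefore $|\nabla b|\le5\sqrt L$.

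Now let $y=\gamma b_k(\mathbf x)+\varepsilon$ with $\varepsilon$ standard normal. Then $\Lambda(\cdot,a,1)=\mu(\gamma b_k-a)$, where $\mu(t)=E\Psi(t+\varepsilon)$ satisfies $|\mu'|,|\mu''|\le1$. Thus
$$|\Delta\Lambda|\le\gamma L+25\gamma^2L\le L,$$
and these laws belong to $\mathcal P$. Here $r_k=\gamma b_k$ and the divergences are $n\gamma^2\|b_k\|_2^2/2$, so the argument of Step 2 applies. □

**Proof of Theorem 3.3.** By (1),
$$R(p,\epsilon)\ge\phi(p)\qquad\text{if }\phi\in\mathcal F\text{ and }\|\phi\|_2\le\epsilon. \tag{10}$$
Let $k_t$ be the heat kernel with respect to $\nu$. For $\phi\in\mathcal F$ we have $e^{t\Delta}\phi-\phi=\int_0^te^{s\Delta}\Delta\phi\,ds$. The choice $w=k_t(p,\cdot)$ in (1) therefore gives
$$R(p,\epsilon)\le Lt+\epsilon\,k_{2t}(p,p)^{1/2}. \tag{11}$$

a) Write $R^*=R^*(\epsilon)$. Take $p$ with $R(p,\epsilon)=R^*$, let $u=(\phi-m)_+$ be as in Lemma 2.1, and put $D=\{u>R^*/2\}$. Chebyshev's inequality gives $\epsilon\,\nu(D)^{-1/2}\ge R^*/2$. If $T(D)<\infty$, Dynkin's formula for $\phi$, started at $p$ and stopped on leaving $D$, gives $R^*/2\le L\,T(D)$. Since $R^*\le3$, we obtain $\Theta\ge R^*/3$.

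Conversely, fix $D$. Let $\vartheta$ be the minimum in the definition of $\Theta$, and put $t=\vartheta/(2L)\le T(D)/2$. From some point $p$, the diffusion stays in $D$ up to time $t$ with probability at least $1/3$. Otherwise the Markov property would give $T(D)\le3t/2$, which is impossible. The function
$$\phi=L\int_0^te^{s\Delta}1_D\,ds$$
satisfies $0\le\phi\le\vartheta/2$ and $\Delta\phi=L(e^{t\Delta}1_D-1_D)$, so it belongs to $\mathcal F$. Moreover, $\|\phi\|_2\le\vartheta\,\nu(D)^{1/2}\le\epsilon$ and $\phi(p)\ge\vartheta/6$. Now apply (10).

b) We use two consequences of $\mathrm{Ric}\ge-Lg$, valid for $h\le L^{-1/2}$ with $C_d$ depending only on $d$.

- The heat kernel satisfies $k_{h^2}(p,p)\le C_d/V(p,h)$ (Li and Yau, 1986).
- There is $0\le\chi\le1$, supported in the ball of radius $h$ about $p$, with $\chi(p)=1$ and $|\Delta\chi|\le C_dh^{-2}$ (Cheeger and Colding, 1996, Theorem 6.33).

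Let $\delta\le1$, $h=\sqrt{\delta/L}$ and $\epsilon^2=J(p,\delta)$. Apply (11) with $t=h^2/2$, and apply (10) to $\delta\chi/\max(1,C_d)$. For some $C_1=C_1(d)\ge1$, this gives $\delta/C_1\le R(p,\epsilon)\le C_1\delta$, that is,
$$I(p,\delta/C_1)\le J(p,\delta)\le I(p,C_1\delta).$$
Choose $K\ge1$ such that $K^2C_1^2e^{-K^2x}\le e^{-x}$ for all $x\ge1$. By (2), $I(p,KC_1\delta)\ge K^2J(p,\delta)$. If $KC_1\delta\le1$, we also have $J(p,KC_1\delta)\ge K^2I(p,\delta)$. So if $\delta\le1/(KC_1)$ satisfies one version of (3), then $KC_1\delta$ satisfies the other. This proves b).

c) For $t\le1/L$ we have $k_t(p,p)\le C''t^{-d/2}$. On a fixed $(M,g)$ this is Nash's bound; it holds, with a continuous kernel, also for measurable uniformly elliptic metrics (Saloff-Coste, 1992). Under the Ricci and diameter bounds it follows from the Li–Yau bound and the Bishop–Gromov inequality $V(p,h)\ge c(d,L,D_0)h^d$, $h\le L^{-1/2}$. Now take $t=\epsilon^{4/(d+4)}/(2L)$ in (11). □

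**Proof of Corollary 3.1.** The chosen $\delta$ satisfies $nI(p,\delta)\ge\log n$ for all $p$. By Theorem 3.3 c), $\delta\le C'(\log n/n)^{2/(d+4)}$, which is at most one for large $n$. Both conditions in (3) then hold. Apply Theorem 3.1 with $z=2$ and the Borel–Cantelli lemma. □

**Proof of Theorem 4.1.** Put $\epsilon=n^{-1/2}$. Lemma A.2 and Jensen's inequality give $EZ(w_{p,\epsilon})\le CR(p,\epsilon)$, and (7) gives the upper bound. For the lower bound, repeat Step 2 of the proof of Theorem 3.2 with $N=1$, $j=0$ and the function $b$ of Lemma A.1. The two regression functions differ at $p$ by at least $cR(p,\epsilon)$. □

**Proof of Theorem 4.2.** We invert the monotone estimating equation, as in Huber (1964). Write $w=w_{p,n^{-1/2}}$, $R=R(p,n^{-1/2})$ and $\eta=R^*(n^{-1/2})$, and suppose that $\eta$ is small. By (1) and Lemma 2.1,
$$\beta_p(w)\le R\le\eta,\qquad\|w\|_2\le\sqrt n\,R,\qquad\|w\|_\infty\le\eta\sqrt n\,\|w\|_2. \tag{12}$$

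For $|a-r(p)|\le2$ we have $|G(a)-\Lambda(p,a,s)|\le AR$. By (6), $|a_n-r(p)|\le AR/c_0$. Both $G$ and $\Lambda(p,\cdot,s)$ have first and second derivatives bounded by $C$. Difference quotients with step $\sqrt\eta$ show that their first derivatives differ by at most $C\sqrt\eta$ for $|a-r(p)|\le1$. Hence $c_0/2\le-G'\le C$ on that interval.

Since $G(a_n)=0$, assumptions A2 and H2 give
$$B^{-1/2}\|w\|_2\le v(a_n)\le A^{1/2}\|w\|_2.$$
By (12), $\tau_n\le CR$. As $\Psi$ is Lipschitz, we also have $|v(a)-v(a_n)|\le C\|w\|_2|a-a_n|$.

Let $|z|\le\eta^{-1/2}$ and $a=a_n+z\tau_n$, so that $|a-a_n|\le C\sqrt\eta$. The preceding bounds give $v(a)\ge c\|w\|_2$ and
$$-\sqrt n\,G(a)/v(a)=z(1+\kappa),\qquad|\kappa|\le C|z|\tau_n\le1/2. \tag{13}$$
The centered terms of $S(a)=\sum_iw(\mathbf x_i)\Psi((y_i-a)/s)$ are bounded by $2\|w\|_\infty$. By the Berry–Esseen theorem and (12), the standardized sum is within
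$$\frac{C\|w\|_\infty}{\sqrt n\,v(a)}\le C\eta$$
of the standard normal law in Kolmogorov distance. In particular $P(S(a)=0)\le C\eta$, which bounds the probability that all the weights vanish. Outside that event, $\widetilde r_n(p)\le a$ if and only if $S(a)\le0$. By (13),
$$|P(\widetilde r_n(p)\le a)-\Phi(z)|\le C\eta+Cz^2\tau_ne^{-z^2/8}\le C\eta.$$
For $|z|>\eta^{-1/2}$, use monotonicity in $z$ and $\Phi(-\eta^{-1/2})\le\eta$. □

**Proof of Proposition 5.1.** The curvature is positive, so Theorem 3.3 b) applies. Since $J\le\delta^2$, only values $h=\sqrt\delta\in[n^{-1/4},1]$ matter.

Let $t\in[-1,1]$ be the coordinate along the long axis, and put $\rho=1-|t|$. Under $\nu$, the density of $t$ is proportional to
$$\{1-(1-n^{-2})t^2\}^{1/2}\asymp(\rho+n^{-2})^{1/2}.$$
The geodesic distance between two points differs from the difference of their $t$-coordinates by $O(1/n)$. Hence $V(p,h)\asymp h(\rho+h)^{1/2}$ in the range considered.

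Put $x=n\delta^2h^{3/2}=n\delta^{11/4}$. Then $\min_pnJ(p,\delta)\asymp x$, and the substitution $\rho=hu$ gives
$$n\delta^2\int e^{-nJ}d\nu\le Cx\int_0^\infty e^{-cx\sqrt{1+u}}\sqrt{1+u}\,du.$$
So the test fails when $x$ is below a small constant, and it holds when $x$ is a large constant. □

**Proof of Proposition 5.2.** Let $p_h$ have coordinates $(\eta h,0)$, with $\eta>0$ to be fixed. After multiplying distances by $1/h$, a neighborhood of the pole converges to a flat cone. The distance from $p_h$ to the point $(h\rho,\omega)$, divided by $h$, converges locally uniformly to
$$d_\eta=\{\rho^2+\eta^2-2\rho\eta\cos(\omega/\alpha)\}^{1/2}.$$
Hence the weighted $\nu$-mean of $r-r(p_h)$, divided by $h^\alpha$, tends to a positive multiple of
$$\Gamma(\eta)=\int_{-\pi}^\pi\int_0^\infty K(d_\eta)\,(\rho^\alpha\cos\omega-\eta^\alpha)\,\rho\,d\rho\,d\omega.$$
We have $\Gamma(0)=0$, $|d_\eta-\rho|\le\eta$ and $\alpha>1$. Dominated convergence and integration by parts give
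$$\lim_{\eta\downarrow0}\frac{\Gamma(\eta)}\eta=(\alpha+1)\int_0^1K(\rho)\rho^\alpha d\rho\cdot\frac{2\alpha\sin(\pi/\alpha)}{\alpha^2-1}>0.$$
Fix $\eta$ with $\Gamma(\eta)>0$. The weighted mean is then $(2c_2+o(1))h^\alpha$ for some $c_2>0$.

Put $a=r(p_h)+c_2h^\alpha+(nh^2)^{-1/2}$. On the support of the weights, $|r-a|=O(h^\alpha+(nh^2)^{-1/2})$. Also $\mu(t)=E\Psi(t+\varepsilon)=\mu'(0)t+O(t^2)$, with $\mu'(0)>0$. The estimating sum at $a$ therefore has mean at least $-O(\sqrt{nh^2})$. Its terms are bounded and its variance has the exact order $nh^2$.

By the central limit theorem, the sum is positive with probability bounded away from zero, and in that case $r_n^K(p_h)>a$. Finally, $h^\alpha+(nh^2)^{-1/2}\ge n^{-\alpha/(2\alpha+2)}$ for every $h>0$. □
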